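# A Short Proof that the Probabilistic Minimum Spanning Tree Problem is NP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsimas showed that the probabilistic minimum spanning tree (PMST) problem is NP-complete even when all edges have unit cost and the nodes are present independently with a common probability $p$. We give a short, self-contained proof of this theorem, valid for every fixed rational $p$ with $0<p<1$. The proof roots an arbitrary spanning tree and sums one concavity inequality over its nodes. It needs no exchange argument, no induction and no preliminary analysis of the shape of the tree. For the same values of $p$, the inequality also proves NP-completeness on complete graphs with costs in $\{1,M\}$, for every fixed rational $M\ge 2$.

**Key words:** Probabilistic minimum spanning tree, NP-completeness, exact cover, concavity, network design.

## 1 Introduction

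A minimum spanning tree can be found by the greedy algorithm, and when all costs are equal there is nothing to optimize. The situation changes if the tree must be chosen before we know which nodes need to be connected. Suppose that every node of a graph is present independently with probability $p$. We select a spanning tree in advance and then pay only for its smallest subtree containing the present nodes. The probabilistic minimum spanning tree (PMST) problem asks for a tree that minimizes the expected payment. Bertsimas [1, 2] introduced the problem, and his main complexity result [1, Theorem 4] states that it is NP-complete even with unit costs. Other rules for adapting a tree to the present nodes are studied by Boria, Murat and Paschos [3].

The proof in [1] is a reduction from EXACT COVER BY 3-SETS. It adapts the reduction of Johnson, Lenstra and Rinnooy Kan [6] for the network design problem, in which one minimizes the sum of all pairwise distances in the tree (see also Mehlhorn [7]). Both proofs attach many pendant nodes to a root and proceed in two stages. They first show that a cheap tree contains every edge from the root to a node representing a set, and they then evaluate the trees of this form. In [1] the first stage takes most of the work. It consists of an explicit calculation for one missing edge, followed by an edge exchange and an induction on the number of missing edges. A recent reduction by Breitkopf, Froese, Herrmann, Nichterlein and Richer [4], for network design on split graphs, also relies on a structural lemma about optimal trees.

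We show that the first stage can be omitted. The graph we use is that of [6] and [1], but three pendant nodes suffice. Our contribution is the analysis. In any spanning tree hung from the root, the parent of an element is a set containing it. We bound the cost of the edge above each node linearly in the number of its children that are elements. The sum of these bounds is the same for every tree, and it is attained only when the parents of the elements form an exact cover. This refines the observation, used in [1, Theorem 11], that no edge is less likely to be used than an edge leading to a leaf. The only outside result we need is the NP-completeness of EXACT COVER BY 3-SETS.

In Section 2 we derive the expected length of a tree and the inequality on which the proof rests. In Section 3 we prove the theorem and then treat complete graphs. Section 4 contains some concluding remarks. All comparisons with Bertsimas's proof refer to the working paper [1]; we have not checked them against the journal version [2].

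## 2 The Expected Length of a Tree and a Linear Lower Bound

Let $G=(V,E)$ have $n$ nodes and edge costs $c(e)$. Let $0<p<1$ and $x=1-p$. For a spanning tree $T$, let $L_T$ be the cost of the smallest subtree of $T$ containing all present nodes, with $L_T=0$ if no node is present. For $e\in T$, let $K_e$ be the node set of either component of $T-e$. For real $t$ define

$$\phi(t)=(1-x^t)(1-x^{n-t})=1+x^n-x^t-x^{n-t}.$$

The following formula is from [1]. We include its proof for completeness.

**Proposition 1**

For every spanning tree $T$,

$$E[L_T]=\sum_{e\in T}c(e)\,\phi(|K_e|). \tag{1}$$

**Proof:**

We pay for $e$ exactly when both $K_e$ and $V-K_e$ contain a present node. These two events are independent, with probabilities $1-x^{|K_e|}$ and $1-x^{n-|K_e|}$. Linearity of expectation gives (1). •

The function $\phi$ is symmetric, that is, $\phi(t)=\phi(n-t)$. It is also strictly concave, since $\phi''(t)=-(\ln x)^2(x^t+x^{n-t})<0$. We denote the slope of its chord between $1$ and $4$ by

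$$\delta=\frac{\phi(4)-\phi(1)}{3}.$$

**Proposition 2**

If $d\in\{0,1,2,3\}$ and $d+1\le k\le n-4$, then

$$\phi(k)\ge\phi(1)+d\,\delta, \tag{2}$$

and the inequality is strict if $d=1$ or $d=2$.

**Proof:**

The point $k$ lies between $d+1$ and $n-(d+1)$, where $\phi$ takes equal values. Applying concavity twice, we get

$$\phi(k)\ \ge\ \phi(d+1)\ \ge\ \Big(1-\frac d3\Big)\phi(1)+\frac d3\,\phi(4)\ =\ \phi(1)+d\,\delta.$$

By strict concavity, the second inequality is strict for $d=1,2$. •

## 3 The Complexity of the Problem

### 3.1 Unit Costs

We use the following two decision problems. The second is NP-complete (Garey and Johnson [5], problem SP2).

**The Restricted PMST Problem (RPMST)**

*Instance:* A graph $G$ with all edge costs equal to $1$, a rational $p$ with $0<p<1$, and a rational bound $B$.

*Question:* Does $G$ have a spanning tree $T$ with $E[L_T]\le B$?

**EXACT COVER BY 3-SETS (E-3C)**

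*Instance:* A set $C$ of $3q$ elements, $q\ge1$, and a family $S$ of 3-element subsets of $C$.

*Question:* Does some subfamily of $S$ partition $C$?

**Theorem 3**

The RPMST problem is NP-complete. It remains NP-complete when $p$ is fixed to any rational value with $0<p<1$.

**Proof:**

If $x=\alpha/\beta$ with $\alpha,\beta$ positive integers, then for $k=1,\dots,n-1$ the number $\beta^n\phi(k)$ is an integer with $O(n\log\beta)$ bits. Thus (1) can be evaluated exactly in polynomial time, and the problem is in NP.

Now fix $p$ and take an instance of E-3C. The graph $G$ has a root $a_0$, pendant nodes $a_1,a_2,a_3$, a node for each set in $S$ and a node for each element of $C$. We join $a_0$ to the pendant nodes and to all the sets, and we join each set to its three elements. With $n$ the number of nodes of $G$, we put

$$B=(n-1)\phi(1)+3q\,\delta. \tag{3}$$

Both $G$ and $B$ can be computed in polynomial time.

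Suppose that an exact cover exists. Form a tree from all the edges at $a_0$ and the edges joining each set of the cover to its elements. In this tree $q$ edges cut off four nodes each, and every other edge cuts off one node. Its expected length is therefore $q\phi(4)+(n-1-q)\phi(1)=B$.

Conversely, let $T$ be any spanning tree of $G$, and root it at $a_0$. For $v\ne a_0$ define

- $k_v$ = the number of nodes in the subtree rooted at $v$, including $v$;
- $d_v$ = the number of children of $v$ that belong to $C$.

The parent of each element is a set containing it, so $d_v\le3$ and $\sum_{v\neq a_0} d_v=3q$. Clearly $k_v\ge d_v+1$. Also $k_v\le n-4$, because a pendant node has $k_v=1$ and the subtree of any other $v$ contains none of $a_0,a_1,a_2,a_3$. Hence (1) and (2) give

$$E[L_T]=\sum_{v\ne a_0}\phi(k_v)\ \ge\ \sum_{v\ne a_0}\big(\phi(1)+d_v\delta\big)=B, \tag{4}$$

and the inequality is strict if some $d_v$ equals $1$ or $2$. If $E[L_T]\le B$, then every set is the parent of all three of its elements or of none. Since each element has exactly one parent, the sets with $d_v=3$ partition $C$. •

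The proof works unchanged with any number $r\ge3$ of pendant nodes, with $n$, $\phi$ and $B$ defined accordingly.

**Remark:** The bound printed in [1] is $(r+3q)\phi(1)+q\phi(4)$, in our notation. It omits the edges from the root to the $|S|-q$ sets outside the cover, and so it is smaller than (3) by $(|S|-q)\phi(1)$. By (4), no tree meets that bound when $|S|>q$. The bound (3) corrects this, and the statement of the theorem is unaffected.

The reduction uses only the symmetry and strict concavity of $\phi$, so it also applies with $k(n-k)$ in place of $\phi(k)$. The sum $\sum_{e\in T}|K_e|(n-|K_e|)$ is the total distance in $T$ over all unordered pairs of nodes. The same lines therefore prove the theorem of [6] that network design on a tree is NP-complete with unit weights.

### 3.2 Complete Graphs

Theorem 5 of [1] states that the problem is also NP-complete on complete graphs with costs in $\{1,M\}$. There $M$ grows with the instance, so that a single edge of cost $M$ exceeds the bound. Proposition 2 lets us take $M$ constant. For $M=2$ the costs satisfy the triangle inequality.

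**Theorem 4**

Fix rationals $p$ and $M$ with $0<p<1$ and $M\ge2$. Given a complete graph with costs in $\{1,M\}$ and a rational $B$, it is NP-complete to decide whether some spanning tree $T$ has $E[L_T]\le B$.

**Proof:**

Membership in NP follows as before. Construct $G$ and $B$ as in Theorem 3, but with $3q+3$ pendant nodes, and add all missing edges at cost $M$. It suffices to show that a tree $T$ with $E[L_T]\le B$ uses none of the added edges. Let $m$ be the number it uses, and root $T$ at $a_0$.

By symmetry and concavity, $\phi(k)\ge\phi(1)>0$ for $1\le k\le n-1$. By strict concavity and $\phi(0)=0$, we have $\phi(4)<4\phi(1)$. It follows that

$$0\le\delta<\phi(1).$$

Each added edge in $T$ contributes at least $(M-1)\phi(1)\ge\phi(1)$ more to (1) than it would at unit cost. Therefore

$$(n-1+m)\phi(1)\le E[L_T]\le B<(n-1+3q)\phi(1),$$

and so $m<3q$.

A pendant node whose parent is not $a_0$ is joined to its parent by an added edge. Hence $a_0$ has at least $3q+3-m\ge4$ children. The subtree of any $v\neq a_0$ misses $a_0$ and at least three of these children, so $k_v\le n-4$.

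Now let $d_v$ count only the children of $v$ in $C$ that are joined to $v$ by an edge of $G$. Then $d_v\le3$, $k_v\ge d_v+1$ and $\sum_{v\ne a_0} d_v\ge3q-m$. By (2),

$$E[L_T]\ \ge\ (n-1)\phi(1)+(3q-m)\delta+m\phi(1)\ =\ B+m\big(\phi(1)-\delta\big).$$

Since $\delta<\phi(1)$, we conclude that $m=0$. •

## 4 Some Concluding Remarks

The hardness of the unit-cost PMST problem comes from an economy of scale. By strict concavity, a set serves three elements more cheaply per element than it serves one or two, and an exact cover is the only way to obtain the best rate for every element.

Inequality (2) holds for the whole range of subtree sizes that can occur. It therefore does not matter if a set hangs below an element, or if the tree contains long paths, and the structural stage of the earlier proofs is not needed. The argument is the same for every rational $p$ between $0$ and $1$ and for the network design objective.
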